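# Shape Without Scale: The Price of Evading KL–L0 Label Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

The KoALA detector of Li and Shoukry (2025) flags an input when a KL head and an $L_0$ head choose different class prototypes. Its $L_0$ score is normalized by the mean residual, so it sees the shape of a residual but not its length. We ask how much robustness such a head can add. We measure this by the *gain* $G$, the length of the shortest undetected attack divided by half the distance to the nearest prototype. A plain classifier has $G=1$ and an ideal detector has $G=2$.

We answer the question for $m$ near-uniform, randomly oriented prototypes in dimension $d$, with $1\ll\log m\ll d$. At the closest pair, **every** scale-free score has $G\le 1+(3+\frac32\sqrt3+o(1))\frac{\log m}{d}$, and this constant is optimal. For Gaussian prototypes the $L_0$ score does worse: $G=1+(C_\tau+o(1))(\frac{\log m}{d})^{3/2}$, with an explicit $C_\tau$. We also find the order of $G-1$ for arbitrary sets of thresholds bounded away from zero, and show that a threshold chosen after the attack gives $\Theta(\frac{\log m}{d})$. With exponentially many classes, the unmodified detector approaches the ideal gain of two.

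## 1 Introduction

A classifier that may abstain can resist larger perturbations than one that must always answer. If two clean inputs of different classes lie at distance $D$, no classifier protects both beyond $D/2$, whereas a detector can protect both up to $D$. Tramèr (2022) showed that this factor of two is the general limit. It is therefore a natural scale on which to judge a detection mechanism.

We study the mechanism of KoALA (Li and Shoukry, 2025). One head selects the prototype closest in KL divergence. The other selects the prototype whose residual has the fewest coordinates above $\tau$ times its mean magnitude. Disagreement raises an alarm. The motivation is that an attacker must choose between a dense, weak perturbation and a sparse, strong one, and that each head notices one kind.

Two features of this design lead to our question. First, the second score does not change when the residual is multiplied by a nonzero number, so it carries no information about distance. Second, the argument for KoALA's guarantee lets $\tau$ depend on the input and the perturbation, while the deployed detector fixes $\tau=0.75$. So we ask:

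> *How much protection can a head that sees only shape provide, and how much of it does the $L_0$ count deliver when its threshold is chosen before, or after, the attack?*

On the open segment between two prototypes, the two residuals are parallel, so every scale-free score ties them. The attacker's real obstacle is the other $m-2$ classes, which we call *bystanders*. A bystander may be far away and still win the second vote, because its residual happens to look sparse. The gain is the price of outscoring the luckiest bystander.

Our contributions are the following.

- We prove a sharp upper bound on the gain of all scale-free scores, for any prototype geometry in random orientation. Its order is stable under small fine-tuning.
- We find the exact leading term for KoALA's score. An optimal attack adds a correction that is both sparse and weak.
- We show that the value of checking many thresholds is governed by their packing number.
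- We show that exponentially many classes bring the gain arbitrarily close to two.

## 2 Related Work

**Detection by disagreement.** The closest work is Li and Shoukry (2025), whose Theorem 1 asserts detection under a coordinate-gap condition on two prototypes. It does not compare the resulting radius with that of a single head, and we do not use it. Feature squeezing (Xu et al., 2018) is an earlier disagreement test, and adaptive attacks on such tests have been studied experimentally (He et al., 2017). We prove matching upper and lower bounds on the cost of adapting.

**Certified prototypes and abstention.** Saralajew et al. (2020) and Voráček and Hein (2022) certify single prototype heads built from seminorms and semimetrics. Balcan et al. (2023) analyze rejection by a distance threshold. A scale-free score falls outside these settings. Scale invariance is, however, a standard axiom for sparsity measures (Hurley and Rickard, 2009), and our first theorem covers the Gini index, Hoyer's measure and kurtosis. The general bound previously available for these heads was Tramèr's $G\le2$.

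**Limits from concentration of measure.** Fawzi et al. (2018) and Shafahi et al. (2019) bound robustness by isoperimetry, an idea we borrow. Shafahi et al. note that a "don't know" class can escape their bounds. We handle abstention by applying concentration to level sets of the score in place of decision regions. For the $L_0$ count, the true cost is of smaller order than the isoperimetric one. The cubic cost of moving points across a threshold is the familiar calculation behind bounding Kolmogorov distance by $W_2^{2/3}$. Here it must be established against an attacker who can also choose the target and disturb the bystanders.

## 3 Methodology

### 3.1 Shape Scores and the Agreement Gain

Let $H=\{x\in\mathbb R^d:\sum_i x_i=0\}$, with Euclidean norm $\|\cdot\|$. For a scale $\beta>0$, write embeddings in the open probability simplex as $p(x)=(\mathbf 1+\beta x)/d$. The prototypes $c_k=p(g_k)$, $1\le k\le m$, are distinct. The *KL label* of $x$ minimizes $KL(c_k\|p(x))$.

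For $y\ne0$ and $\tau\ge0$, put
$$\mu(y)=\frac{\|y\|_1}{d},\qquad \hat y_i=\frac{|y_i|}{\mu(y)},\qquad S_\tau(y)=\frac1d\#\{i:\hat y_i>\tau\},$$
and set $S_\tau(0)=0$. KoALA's score is exactly $L_0(c_k,p(x))=d\,S_\tau(x-g_k)$.

A *shape score* is a lower semicontinuous function $Q:H\setminus\{0\}\to\mathbb R$ with $Q(ty)=Q(y)$ for all $t\ne0$. The zero residual is given the minimum score. Each $S_\tau$ is a shape score. We consider two detectors, both of which flag every input they do not accept.

- The *$Q$-detector* accepts $x$ with label $b$ if $b$ is the KL label and minimizes $Q(x-g_k)$.
- For nonempty $T\subseteq[0,1]$, the *$T$-detector* requires this for every $S_\tau$ with $\tau\in T$.

KoALA is the case $T=\{\tau\}$. The case $T=[0,1]$ is a defender who picks the threshold after seeing the attack. Both $Q$ and $T$ are deterministic and may depend on $d$. Our results for $T$-detectors hold under any rule for breaking ties.

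Let $r$ be the distance from $g_1$ to the set of inputs accepted with a label other than $1$. Define
$$D=\min_{k\ne1}\|g_k-g_1\|,\qquad G=\frac{2r}{D}.$$
Every prototype is accepted with its own label, so $G\le2$.

### 3.2 Theoretical Guarantees

We work under the following assumptions.

- **B1** *Near-uniform embeddings:* $\beta\max_k\|g_k\|\le d^{-2}$.
- **B2** *Aligned clean input:* the clean embedding equals its prototype, as in the definition of $r$.
- **B3** *No preferred basis:* the law of $(g_1,\dots,g_m)$ is invariant under orthogonal maps of $H$. The *Gaussian model* is the case of independent standard Gaussian vectors in $H$.
- **B4** *Subexponentially many classes:* $m\to\infty$ and $h:=\sqrt{(\log m)/d}\to0$.

Under B1 and B2, for large $d$, all attacks with $\|x-g_1\|\le D$ satisfy Assumptions A1–A4 of Li and Shoukry. Taylor's theorem gives $KL(c\|p)=\sum_i(c_i-p_i)^2/(2t_i)$ with $t_i$ between $c_i$ and $p_i$. For these attacks, therefore,
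$$KL(c_k\|p(x))=\frac{\beta^2}{2d}\|x-g_k\|^2\,\bigl(1+O(d^{-2})\bigr).\tag{1}$$
Thus the KL head alone has gain $1+O(d^{-2})$. We use B1 only through positivity and (1), so the results also hold for a Euclidean first head on $H$ at any scale.

Below, "w.h.p." means with probability tending to one. Our first result limits every shape score.

**Theorem 1.** *Assume B1–B4, and let $g_b$ be the prototype nearest to $g_1$. Fix $\rho>1$, and suppose that w.h.p. every other prototype is at distance at least $\rho D/2$ from $(g_1+g_b)/2$. Then for every shape score $Q$, w.h.p.,*
$$G\le1+(1+o(1))\Big(\frac{\rho}{\rho-1}\Big)^2\,\frac{\log m}{d}.$$
*For each $\rho\ge\sqrt3$ the constant cannot be reduced, even when $(g_1,g_b)$ is the closest pair of prototypes.*

For the closest pair, the parallelogram law always permits $\rho=\sqrt3$. This gives the constant $3+\frac32\sqrt3$ with no assumption on the geometry.

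Let $X,Z$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Set
$$\kappa=\sqrt{2/\pi},\qquad \psi_\tau(t)=\mathbf 1\{|t|>\kappa\tau\}-2\tau\varphi(\kappa\tau)|t|,$$
$$\sigma_\tau^2=\mathbb E\operatorname{Var}\Big[\psi_\tau\Big(\tfrac{X-\sqrt2Z}{\sqrt3}\Big)\,\Big|\,X\Big].$$

**Theorem 2.** *Assume B1–B4 in the Gaussian model, and fix $\tau\in(0,1]$. W.h.p., KoALA has*
$$G=1+(C_\tau+o(1))\Big(\frac{\log m}{d}\Big)^{3/2},\qquad C_\tau=\frac{\pi\sqrt2}{6}\,e^{2\tau^2/\pi}\sigma_\tau^3>0.$$
*Nevertheless, for each fixed $t\in(\frac12,1)$, the straight-line attack $(1-t)g_1+tg_b$ toward the nearest prototype is flagged w.h.p.*

An evaluation using straight-line attacks would thus suggest a gain of two, although the true gain tends to one.

Let $N(T)$ be the largest size of a subset of $T$ whose points are at least $h$ apart.

**Theorem 3.** *Assume B1–B4 in the Gaussian model, and fix $\tau_0\in(0,1]$. There are $c=c(\tau_0)>0$ and an absolute constant $C$ such that, for nonempty $T\subseteq[\tau_0,1]$, the $T$-detector satisfies w.h.p.*
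$$c\,N(T)h^3\le G-1\le C\,N(T)h^3.$$
*The upper bound holds for all nonempty $T\subseteq[0,1]$. In particular, $T=[0,1]$ gives $G-1=\Theta((\log m)/d)$.*

The benefits of well-separated thresholds add up, until about $\sqrt{d/\log m}$ of them reach the order allowed by Theorem 1. A single attack of length $(1+O(h^2))D/2$ defeats all thresholds at once.

**Proof Sketch for Theorems 1–3.** Full proofs are in Appendices A–C.

(i) *The KL head charges quadratically* (Props. A.1 and A.2). An attack is a move to the midpoint of two prototypes plus a correction $w$. Its squared length is essentially $D^2/4+\|w\|^2$.

(ii) *The target's residual turns fastest.* A correction that turns it by an angle $\alpha$ turns each bystander's residual by at most about $\alpha/\rho$. By concentration, the luckiest bystander has a head start of at most $\sqrt2h$. Solving $\alpha-\alpha/\rho=\sqrt2h$ gives Theorem 1.

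(iii) *A count is cheaper to change* (Prop. C.2). The luckiest bystander leads by about $\sqrt2\sigma_\tau dh$ coordinates. That many target coordinates lie within $O(h)$ of the threshold, and moving them costs order $dh^3$.

(iv) *There is no shortcut* (Prop. C.1). All nearly closest targets have typical shape, and raising the counts of all lucky bystanders costs more than outscoring them.

### 3.3 Stability Under Fine-Tuning

Fine-tuning can break B3. The order of the bound survives as long as the prototypes move little.

**Corollary 4.** *Let $g_1^0,\dots,g_m^0$ satisfy B3 and B4, with minimum pairwise distance $D^0$. Let $\xi\to0$ be deterministic. Move each prototype by at most $\xi D^0$, in any manner, so that B1 and B2 hold afterwards. For every shape score, w.h.p. the gain at either end of the new closest pair is at most $1+C(h+\xi)^2$, with $C$ absolute.*

### 3.4 Exponentially Many Classes

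With enough bystanders, agreement delivers nearly all that detection can.

**Theorem 5.** *Assume B1 and B2 in the Gaussian model. For $\tau\in(0,1)$ and $\varepsilon>0$ there is $R_0$ such that, for fixed $R\ge R_0$ and $m=\lceil e^{Rd}\rceil$, KoALA has $G\ge2-\varepsilon$ w.h.p. as $d\to\infty$.*

## 4 Size and Scope of the Effect

**• Leading terms.** At $\tau=0.75$, the Hermite expansion of $\psi_\tau$ gives $\sigma_\tau^2\approx0.11$ and $C_\tau\approx0.04$. The table evaluates the leading terms of $G-1$ at $d=512$, for the class counts of CIFAR-10 and Tiny-ImageNet. The entries are neither measurements nor finite-size bounds, and we ran no experiments.

| Classes | KoALA (Theorem 2) | Ceiling for any shape score (Theorem 1) |
|---|---|---|
| 10 | $1\times10^{-5}$ | 0.025 |
| 200 | $4\times10^{-5}$ | 0.058 |

**• Scope.** Like KoALA's guarantee, our results concern perturbations of the embedding, which need not be realized by an image. They do not cover embeddings far from uniform, or prototypes strongly aligned with the coordinate axes. Moving the clean input by $o(D)$ changes $G$ by $o(1)$, but the second-order formulas rely on B2.

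## Impact Statement

These results show that a high detection rate against attacks on one head can coexist with almost no increase in certified radius. The explicit attacks of Appendix C can be used to test agreement detectors before deployment.

## References

- Balcan, M.-F., Blum, A., Sharma, D., and Zhang, H. An analysis of robustness of non-Lipschitz networks. *JMLR*, 2023.
- Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*. Springer, 1998.
- Fawzi, A., Fawzi, H., and Fawzi, O. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- He, W., Wei, J., Chen, X., Carlini, N., and Song, D. Adversarial example defenses: Ensembles of weak defenses are not strong. *WOOT*, 2017.
- Hurley, N. and Rickard, S. Comparing measures of sparsity. *IEEE Trans. Inf. Theory*, 2009.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Li, S. and Shoukry, Y. KoALA: KL–L0 adversarial detector via label agreement. arXiv:2510.12752, 2025.
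- Saralajew, S., Holdijk, L., and Villmann, T. Fast adversarial robustness certification of nearest prototype classifiers for arbitrary seminorms. *NeurIPS*, 2020.
- Shafahi, A., Huang, W. R., Studer, C., Feizi, S., and Goldstein, T. Are adversarial examples inevitable? *ICLR*, 2019.
- Shorack, G. and Wellner, J. *Empirical Processes with Applications to Statistics*. Wiley, 1986.
- Tramèr, F. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.
- Voráček, V. and Hein, M. Provably adversarially robust nearest prototype classifiers. *ICML*, 2022.
- Xu, W., Evans, D., and Qi, Y. Feature squeezing: Detecting adversarial examples in deep neural networks. *NDSS*, 2018.

## A Proof of Theorem 1 and Corollary 4

Put $L=\log m=dh^2$ and $\zeta=d^{-7/4}$. Under B4, $dh\gg L+\log d$ and $d^{-2}\ll\zeta\ll h^3$. For $b\ne1$, let
$$u_b=\frac{g_1-g_b}{2},\qquad q_b=\frac{g_1+g_b}{2}.$$
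Under B3, conditionally on the Gram matrix, every nonzero linear combination of the prototypes has a uniformly distributed direction. Ties between nearest prototypes are broken by index.

### A.1 Necessary condition for fooling the KL head

**Proposition A.1.** *If $\|x-g_1\|\le D$ and $x$ has KL label $b\ne1$, then*
$$(1+O(d^{-2}))\|x-g_1\|^2\ge\|u_b\|^2+\|x-q_b\|^2.$$

*Proof.* By (1), $\|x-g_b\|^2\le(1+O(d^{-2}))\|x-g_1\|^2$. Insert this into $\|x-g_1\|^2+\|x-g_b\|^2=2\|u_b\|^2+2\|x-q_b\|^2$. ∎

### A.2 Sufficient condition for fooling the KL head

**Proposition A.2.** *Let $b$ and $\rho$ be as in Theorem 1, and write $u=u_b$, $q=q_b$. Given $w\in H$ with $\|w\|=o(\|u\|)$, set*
$$\lambda=\frac{1-\zeta}{1+\langle w,u\rangle/\|u\|^2},\qquad \lambda'=\frac{\lambda}{2-\lambda},\qquad x=g_b+\lambda(u+w).$$
*Then $x$ has KL label $b$. Its residuals to $g_b$ and $g_1$ are nonzero multiples of $u+w$ and $u-\lambda'w$ respectively. Moreover $\lambda,\lambda'\to1$, and*
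$$\|x-q\|\le\zeta\|u\|+\lambda\|w\|,\qquad \frac{2\|x-g_1\|}{D}\le1+\zeta+\frac{\lambda^2\|w\|^2}{2\|u\|^2}.$$

*Proof.* Let $w_\perp$ be the component of $w$ orthogonal to $u$. Then $x-q=-\zeta u+\lambda w_\perp$, which gives both inequalities. Also $x-g_1=-(2-\lambda)(u-\lambda'w)$.

We have $\|x-g_b\|=(1+o(1))\|u\|$ and $\|x-g_1\|^2-\|x-g_b\|^2=4\zeta\|u\|^2$. Every bystander is at distance at least $(\rho-o(1))\|u\|$ from $x$. Since $\zeta\gg d^{-2}$, (1) shows that the KL label is $b$. ∎

### A.3 Proof of Theorem 1

We use concentration on the unit sphere of $H$ (Ledoux, 2001). If $F$ is 1-Lipschitz for the angular metric, then under the uniform measure
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-(d-3)t^2/2}.\tag{2}$$

**Choosing a level.** Fix $\varepsilon>0$ and put $\alpha=(1+\varepsilon)\frac{\rho}{\rho-1}\sqrt2h$. Let $F_t(y)$ be the angle from $y$ to the compact subset $\{Q\le t\}$ of the sphere, with value $\pi$ if that set is empty.

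The function $t\mapsto\mathbb EF_t$ decreases from $\pi$ to $0$, and is right-continuous by compactness. Let $t^*$ be the least $t$ at which it is at most $\alpha$. Put $F^+=F_{t^*}$ and $F^-=\inf_{t<t^*}F_t$. Both are 1-Lipschitz, $F^-$ vanishes on $\{Q<t^*\}$, and $\mathbb EF^+\le\alpha\le\mathbb EF^-$. By (2) and a union bound over the bystanders $k$, w.h.p.
$$F^+(u)\le\alpha+o(h),\qquad F^-(q-g_k)\ge\alpha-(1+\varepsilon/2)\sqrt2h.$$

**The attack.** Choose $w\perp u$ so that $u+w$ points to a nearest direction in $\{Q\le t^*\}$. Then $\|w\|=\|u\|\tan F^+(u)$. Take $x$ from Proposition A.2, so that $Q(x-g_b)\le t^*$.

Here $\lambda'<1$. If $w\ne0$, then $u-\lambda'w$ makes a strictly smaller angle with $u$ than $u+w$ does, so $Q(x-g_1)>t^*$. If $w=0$, classes $1$ and $b$ tie.

For a bystander $k$, the angle between $x-g_k$ and $q-g_k$ is at most
$$\arcsin\frac{\|x-q\|}{\rho\|u\|}\le\frac{\alpha}{\rho}+o(h).$$
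Since $\alpha-\alpha/\rho=(1+\varepsilon)\sqrt2h$, we get $F^-(x-g_k)>0$, and hence $Q(x-g_k)\ge t^*$.

So $x$ is accepted with label $b$, and $G\le1+\alpha^2/2+o(h^2)$. Letting $\varepsilon\to0$ proves the bound.

**Sharpness.** Fix $\rho>\sqrt3$. Let $u$ be a uniform unit vector, and set $g_1=u$ and $g_2=-u$. For $k\ge3$ set $g_k=\rho e_k$, where the $e_k$ are independent uniform unit vectors in $H\cap u^\perp$. W.h.p. $(g_1,g_2)$ is the closest pair, because all other distances are $\sqrt{1+\rho^2}$ or $\sqrt2\rho+o(1)$.

Fix a unit vector $e_0\in H$ and let $Q(y)=-|\langle y,e_0\rangle|/\|y\|$. A coordinate of a uniform unit vector in $\mathbb R^n$ has density proportional to $(1-t^2)^{(n-3)/2}$. Hence w.h.p. $\langle u,e_0\rangle=o(h)$, and the largest and smallest of the $\langle e_k,e_0\rangle$ are $\pm(\sqrt2+o(1))h$.

Consider a wrongly accepted $x$ with $\|x-g_1\|\le1+O(h^2)$. By Proposition A.1, its label is $2$ and $\|x\|=O(h)$. With $t=|\langle x,e_0\rangle|$,
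$$-Q(x-g_2)=t+o(h),\qquad \max_{k\ge3}\bigl(-Q(x-g_k)\bigr)\ge t/\rho+\sqrt2h-o(h).$$
Acceptance forces $\|x\|\ge t\ge\frac{\rho}{\rho-1}\sqrt2h-o(h)$. Proposition A.1 then gives $G\ge1+(1-o(1))(\frac{\rho}{\rho-1})^2h^2$. Letting $\rho$ decrease to $\sqrt3$ covers the endpoint. ∎

### A.4 Proof of Corollary 4

Define $F^\pm$ as above, with $\alpha=15(h+\xi)$. By (2), w.h.p. both functions are within $3h$ of their means at all nonzero vectors $g_a^0-g_b^0$ and $(g_a^0+g_b^0)/2-g_k^0$.

For the new closest pair, $\|2u\|\ge(1-2\xi)D^0$ and $\|q-g_k\|\ge\sqrt3\|u\|$. Each of the vectors $2u$ and $q-g_k$ has moved by at most $2\xi D^0$, so for large $d$ it has turned by at most $3\xi$. Hence
$$F^+(u)\le18(h+\xi),\qquad F^-(q-g_k)\ge12(h+\xi).$$
Since $18/\sqrt3<12$, the same attack succeeds, and Proposition A.2 bounds its length. ∎

## B Counts of Gaussian Residuals

Put $s(\tau)=\mathbb P(|Z|>\kappa\tau)$ and $f(\tau)=-s'(\tau)=\frac2\pi e^{-\tau^2/\pi}$. Define the discrepancy
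$$\operatorname{disc}(y)=\sup_t\Big|\frac1d\#\{i:y_i\le t\mu(y)\}-\Phi(\kappa t)\Big|.$$
It depends only on the direction of $y$, and $|S_\tau(y)-s(\tau)|\le2\operatorname{disc}(y)$ for all $\tau\ge0$.

We write a standard Gaussian vector in $H$ as $g=\gamma-\bar\gamma\mathbf 1$, where $\gamma\sim N(0,I_d)$ has coordinate mean $\bar\gamma$. Besides Gaussian concentration for Lipschitz functions (Ledoux, 2001), we use three standard facts.

- **DKW–Bretagnolle** (Shorack and Wellner, 1986, Ch. 25). The empirical distribution function $F$ of $d$ independent real variables satisfies $\mathbb P(\sup|F-\mathbb EF|>t)\le Ce^{-cdt^2}$.
- **Chernoff.** A count of independent events with mean $O(dh)$ deviates from its mean by $\varepsilon dh$ with probability at most $2e^{-c_\varepsilon dh}$. This survives a union bound over $(md)^{O(1)}$ events.
- **Gärtner–Ellis** (Dembo and Zeitouni, 1998, Thm. 2.3.6). Suppose $L^{-1}\log\mathbb Ee^{\theta hW}\to\theta^2\sigma^2/2$ for all real $\theta$, with $\sigma>0$. Then $\mathbb P(W\le-zdh)=m^{-z^2/(2\sigma^2)+o(1)}$ for each $z>0$.

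### B.1 Regularity

**Proposition B.1.** *Fix $v\in H$ and $t>0$. With probability at least $1-Ce^{-cdt^2}$,*
$$|\bar\gamma|+|\mu(g)-\kappa|+\operatorname{disc}(g)\le t,\qquad \sup_{\tau\in[0,1]}|S_\tau(g+v)-s(\tau)|\le t+C\|v\|^2/d.$$

*Proof.* The quantities $\bar\gamma$, $\mu(\gamma)$ and $\mu(\gamma+v)$ are $d^{-1/2}$-Lipschitz in $\gamma$. Centering changes each coordinate, and $\mu$, by at most $|\bar\gamma|$.

The functions $a\mapsto\mathbb E|Z+a|$ and $a\mapsto\mathbb P(|Z+a|>\theta)$ are even, with second derivatives bounded uniformly in $\theta$. So $v$ changes their coordinate averages by $O(\|v\|^2/d)$. Now apply DKW–Bretagnolle to $(\gamma_i)$ and $(|\gamma_i+v_i|)$, and use that $\varphi(\theta)$ and $\theta\varphi(\theta)$ are bounded. ∎

Call $b\ne1$ a *candidate* if $\|g_b-g_1\|^2\le(1+h^{3/2})D^2$. For $k\notin\{1,b\}$, write $y^{bk}=q_b-g_k$.

**Proposition B.2.** *Fix $\varepsilon,M>0$ and $\tau_1\in(0,1]$. W.h.p. the following hold for all distinct $b,k,k'\ne1$.*

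*(a) We have $\|u_b\|^2=(\frac12+O(h))d$ and $\|y^{bk}\|^2=(\frac32+O(h))d$. Both $\mu(u_b)$ and $\mu(q_b)$ equal $\kappa/\sqrt2+O(h)$. Also $\mu(y^{bk})=\kappa\sqrt{3/2}+O(h)$ and $\operatorname{disc}(y^{bk})\le Ch$.*

*(b) If $b$ is a candidate, then $\operatorname{disc}(u_b)+\operatorname{disc}(q_b)=o(h)$.*

*(c) For $y\in\{u_b,y^{bk}\}$ and every $\tau\in[0,1]$, at most $6\varepsilon dh$ indices satisfy $|\hat y_i-\tau|\le\varepsilon h$.*

*(d) The sets $W_k=\{i:|\hat y^{bk}_i-\tau_1|\le Mh\}$ satisfy $|W_k\cap W_{k'}|=o(dh)$.*

By (a), all these values of $\mu$ lie in $[\frac12,1]$, and Proposition A.2 applies with $\rho=3/2$.

*Proof.* (a) Each vector is a fixed multiple of a standard Gaussian vector in $H$. Use Proposition B.1 with $t$ a large multiple of $h$, concentration of the norm, and a union bound.

(b) Condition on $g_1$ with $\|g_1\|^2=(1+o(1))d$. The variables $V_b=\|g_b-g_1\|^2$ are then independent, with
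$$\log\mathbb Ee^{\theta V_b}=-\frac{d-1}{2}\log(1-2\theta)+\frac{\theta\|g_1\|^2}{1-2\theta}\qquad(\theta<\tfrac12).$$
Gärtner–Ellis gives $\mathbb P(V_b\le\mathbb EV_b-zdh)=m^{-z^2/12+o(1)}$. So for each small $\eta>0$, w.h.p. $D^2\le\mathbb EV_b-(\sqrt{12}-\eta)dh$.

Since $h^{3/2}D^2=o(dh)$, every candidate then has $V_b\le\mathbb EV_b-(\sqrt{12}-2\eta)dh$. By Markov's inequality there are at most $m^{O(\eta)}$ such indices. Hence w.h.p. there are $m^{o(1)}$ candidates.

Now condition on the Gram matrix instead. It determines the candidates and leaves each direction uniform. By Proposition B.1, each discrepancy exceeds $\eta h$ with probability at most $Cm^{-c\eta^2}$. A union bound over the candidates proves (b).

(c) Before centering, $y$ has independent normal coordinates with density below $0.6$. By Chernoff, every cell of a grid of mesh $\varepsilon h$ on $[-2,2]$ contains at most $\varepsilon dh$ of them. The condition in (c) describes two intervals of length at most $2\varepsilon h$, which meet at most six cells.

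(d) All coordinate means $\bar\gamma_k$ are $O(h)$ w.h.p. With (a), this shows that for $i\in W_k\cap W_{k'}$ the pair of uncentered coordinates lies in a deterministic planar set of area $O(h^2)$. That pair is Gaussian with correlation $1/3$, so its density is bounded. The number of pairs in the set has mean $O(dh^2)=o(dh)$, and Chernoff applies. ∎

### B.2 The luckiest bystanders

Let $\nu$ be a deterministic probability measure on $[\tau_0,1]$, possibly depending on $d$. Define $\psi_\nu=\int\psi_\tau\,d\nu(\tau)$ and
$$\Delta_\nu(y)=\int\bigl(s(\tau)-S_\tau(y)\bigr)\,d\nu(\tau),\qquad \sigma^2(\nu,a)=\mathbb E\operatorname{Var}\Big[\psi_\nu\Big(\tfrac{aX-Z}{\sqrt{1+a^2}}\Big)\,\Big|\,X\Big].$$
On $[1,\infty)$ the function $\psi_\nu$ is affine, with slope at most $-2\tau_0\varphi(\kappa)$. Hence $\sigma(\nu,a)\ge c(\tau_0)>0$ for $a\in[\frac12,2]$. Since $|\psi_\nu(t)|\le1+|t|$, on this range $\sigma$ is also bounded and continuous in $a$, uniformly in $\nu$. For the point mass at $\tau$ and $a=1/\sqrt2$, it equals $\sigma_\tau$.

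**Proposition B.3.** *Let $q,v\in H$ be deterministic, with $\operatorname{disc}(q)=o(h)$, $\mu(v)=o(h)$ and $a:=\mu(q)/\kappa\in[\frac12,2]$. For fixed $z>0$,*
$$\mathbb P\bigl(\Delta_\nu(q+v-g)\ge zh\bigr)=m^{-z^2/(2\sigma^2(\nu,a))+o(1)}.$$

Because this holds along every such sequence, it holds uniformly over $q,v$ obeying common $o(h)$ bounds.

*Proof.* Put $\omega=\sqrt{1+a^2}$ and $Y_i=(q_i+v_i-\gamma_i)/\omega$. Let $F$ be the empirical distribution function of the $Y_i$.

**Step 1: expectations.** The empirical law of $q$ is within $o(h)$ of $N(0,a^2)$ in Kolmogorov distance, and has exactly the same first absolute moment. The functions $t\mapsto\Phi(\theta-t)$ and $t\mapsto\mathbb E|t-Z|-|t|$ have bounded variation. Adding $v$ changes averages of Lipschitz functions by $O(\mu(v))$. Therefore
$$\sup|\mathbb EF-\Phi|=o(h),\qquad \mathbb E\mu(Y)=\kappa+o(h).$$

**Step 2: linearization.** Fix $K,\varepsilon>0$ and put $\eta=\bar\gamma/\omega$. For a large $M=M(K)$, outside an event of probability $O(m^{-K})$,
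$$|\eta|+|\mu(Y)-\kappa|+\sup|F-\Phi|\le Mh,$$
$$|(F-\Phi)(t)-(F-\Phi)(t')|\le\varepsilon h\quad\text{for } t,t'\in[-2,2],\ |t-t'|\le3Mh.$$
The first line follows from Gaussian concentration and DKW–Bretagnolle. The second follows from Chernoff on a grid of mesh $\varepsilon h/10$, Step 1 and monotonicity.

The residual is a multiple of $Y+\eta\mathbf 1$. The derivative of $t\mapsto\mu(Y+t\mathbf 1)$ is $1-2F(-t)=O(h)$ for almost every $|t|\le Mh$. Hence $\mu':=\mu(Y+\eta\mathbf 1)=\mu(Y)+O(h^2)$.

The score counts the $Y_i$ outside $[-\tau\mu'-\eta,\ \tau\mu'-\eta]$. Expand $F$ at $\pm\kappa\tau$. The two terms in $\eta$ cancel, and uniformly in $\tau\in[\tau_0,1]$,
$$\begin{aligned}S_\tau(q+v-g)&=\tfrac1d\#\{i:|Y_i|>\kappa\tau\}-2\tau\varphi(\kappa\tau)(\mu(Y)-\kappa)+O(\varepsilon h)\\&=s(\tau)+\tfrac1d\sum_i\bigl(\psi_\tau(Y_i)-\mathbb E\psi_\tau(Y_i)\bigr)+O(\varepsilon h).\end{aligned}$$
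For large $d$ the implied constants are absolute.

**Step 3: deviations.** Let $W=\sum_i(\psi_\nu(Y_i)-\mathbb E\psi_\nu(Y_i))$. We have $|\psi_\nu(t)-\psi_\nu(t')|\le1+|t-t'|$, so the summands are independent and uniformly sub-Gaussian.

By the same inequality and differentiation of the Gaussian density, $t\mapsto\operatorname{Var}\psi_\nu((t-Z)/\omega)$ is bounded and Lipschitz, uniformly in $\nu$. The average variance of the summands is therefore $\sigma^2(\nu,a)+o(1)$. It follows that
$$\log\mathbb Ee^{\theta hW}=\tfrac12\theta^2\bigl(\sigma^2(\nu,a)+o(1)\bigr)L+O(dh^3).$$
Apply Gärtner–Ellis along subsequences on which $\sigma$ converges. Take $K$ larger than the resulting exponent, and let $\varepsilon\to0$. ∎

**Proposition B.4.** *Fix an integer $K$ and $0<z<\sqrt2\liminf\sigma(\nu,1/\sqrt2)$. W.h.p. every candidate $b$ has at least $K$ bystanders $k$ with $\Delta_\nu(y^{bk})\ge zh$.*

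*Proof.* Fix any $b\ne1$. Condition on values of $g_1,g_b$ for which $q_b$ obeys the bounds in Proposition B.2(a) and (b). By Proposition B.3, the number of such $k$ is binomial with mean at least $m^\eta$, for a fixed $\eta>0$. It is below $K$ with probability at most $e^{-m^\eta/8}$. Sum over all $b$, and use that w.h.p. every candidate obeys those bounds. ∎

## C Proof of Theorems 2 and 3

### C.1 Necessary condition for fooling the $L_0$ head

**Proposition C.1.** *W.h.p. the following holds for every candidate $b$ and every $w\in H$ such that the $T$-detector accepts $q_b+w$ with label $b$.*

*(a) If $T\subseteq[\tau_0,1]$, then $\|w\|^2\ge c(\tau_0)\,dN(T)h^3$.*

*(b) If $T=\{\tau\}$ with $\tau\in(0,1]$ fixed, then $\|w\|^2\ge(2C_\tau-o(1))h^3\|u_b\|^2$.*

*Proof.* Write $u=u_b$. Say that $i$ *switches* for $(y,\tau)$ if it is counted in exactly one of $S_\tau(y)$ and $S_\tau(y+w)$. Since $|\mu(y+w)-\mu(y)|\le\|w\|/\sqrt d$, a switch implies
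$$|w_i|\ge\mu(y)|\hat y_i-\tau|-\|w\|/\sqrt d.\tag{3}$$
Call a switch *far* if $|\hat y_i-\tau|>\varepsilon h$. When $\mu(y)\ge\frac12$ and $\|w\|\le\varepsilon h\sqrt d/4$, every far switch satisfies
$$|w_i|\ge|\hat y_i-\tau|/4>\varepsilon h/4.\tag{4}$$

**Part (a).** Let $T'\subseteq T$ be $h$-separated and of size $N=N(T)\le2/h$, and let $\nu$ be uniform on $T'$. Proposition B.4 gives $z=z(\tau_0)>0$ and a bystander residual $y$ with $\Delta_\nu(y)\ge zh$. Since $\operatorname{disc}(y)\le Ch$, at least $cN$ thresholds in $T'$ satisfy $S_\tau(y)\le s(\tau)-zh/2$.

At each of these thresholds, $S_\tau(u)=s(\tau)+o(h)$, while acceptance gives $S_\tau(u+w)\le S_\tau(y+w)$. So $u$ and $y$ together have at least $zdh/3$ switches. Take $\varepsilon=z/72$. By Proposition B.2(c), at least $zdh/6$ of them are far.

If $\|w\|>\varepsilon h\sqrt d/4$, the claim follows from $N\le2/h$. Otherwise (4) applies. An index with a far switch then has $|w_i|>\varepsilon h/4$. By the separation of $T'$, it has at most $2(1+8|w_i|/h)\le C_\varepsilon w_i^2/h^2$ far switches in total. Summing over $i$ gives $cNzdh/6\le C_\varepsilon\|w\|^2/h^2$, as required.

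**Part (b).** We may assume $\|w\|^2\le\Lambda dh^3$ with $\Lambda=2C_\tau$, since otherwise the claim holds. Then $\|w\|/\sqrt d=o(h)$.

Fix $0<z<\sqrt2\sigma_\tau$ and $0<\varepsilon<z/9$. Choose $M\ge\varepsilon$ with $16\Lambda/M^2\le\varepsilon$, and an integer $K>17\Lambda/\varepsilon^3$. Proposition B.4 supplies $K$ bystanders with $S_\tau(y^{bk})\le s(\tau)-zh$. We show that one of them has few switches.

The set $J=\{i:|w_i|>\varepsilon h/4\}$ has at most $16\Lambda dh/\varepsilon^2$ elements. Take the sets $W_k$ of Proposition B.2(d) with $\tau_1=\tau$. Summing over the $K$ bystanders,
$$\sum_k|J\cap W_k|\le|J|+\sum_{k<k'}|W_k\cap W_{k'}|\le17\Lambda dh/\varepsilon^2.$$
So some $k$ has $|J\cap W_k|\le\varepsilon dh$. The switches of this bystander fall into three groups.

- At most $6\varepsilon dh$ are not far.
- Far switches in $W_k$ lie in $J$, so there are at most $\varepsilon dh$ of them.
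- Switches outside $W_k$ have $|w_i|\ge Mh/4$ by (4), so there are at most $\varepsilon dh$ of them.

Acceptance now gives $S_\tau(u+w)\le s(\tau)-(z-8\varepsilon)h$. With $z'=z-9\varepsilon$, at least $z'dh$ indices with $\hat u_i>\tau$ must therefore switch for $u$.

Since $\operatorname{disc}(u)=o(h)$, the $j$-th smallest positive value of $\hat u_i-\tau$ is $j/(df(\tau))+o(h)$, uniformly for $j\le z'dh$. By (3),
$$\|w\|^2\ge\mu(u)^2\sum_{j\le z'dh}\Big(\frac{j}{df(\tau)}-o(h)\Big)_+^2=(1+o(1))\frac{\kappa^2z'^3}{3f(\tau)^2}\,h^3\|u\|^2.$$
Here we used $d\mu(u)^2=(\kappa^2+o(1))\|u\|^2$. Let $z'\to\sqrt2\sigma_\tau$, and note that
$$\frac{\kappa^2(\sqrt2\sigma_\tau)^3}{3f(\tau)^2}=2C_\tau.\tag{5}$$
This proves (b). ∎

### C.2 Sufficient condition for fooling both heads

**Proposition C.2.** *Let $g_b$ be the prototype nearest to $g_1$. W.h.p. there is $w\in H$ such that the point $x$ of Proposition A.2 has $b$ as its unique $L_0$ minimizer at every $\tau\in T$, and the following bound holds.*

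*(a) For any nonempty $T\subseteq[0,1]$, $\|w\|^2\le CdN(T)h^3$.*

*(b) For $T=\{\tau\}$ with $\tau\in(0,1]$ fixed, $\|w\|^2\le(2C_\tau+o(1))h^3\|u_b\|^2$.*

*Proof.* Write $u=u_b$ and $\mu=\mu(u)$, and recall that $\operatorname{disc}(u)=o(h)$.

**A common construction.** We will choose amounts $0\le\delta_i\le\hat u_i$ of size $O(h)$, vanishing when $\hat u_i>3/2$. Let $\bar\delta$ be their average over all $d$ indices. Start with $w_i=-\operatorname{sgn}(u_i)\mu\delta_i$.

To restore $\sum_iw_i=0$, spread the required correction evenly over $\{i:u_i>2\mu\}$ if it is positive, and over $\{i:u_i<-2\mu\}$ otherwise. Both sets have at least $cd$ elements. The correction is thus $O(\mu\bar\delta)$ per coordinate. It increases $|u_i+w_i|$ and decreases $|u_i-\lambda'w_i|$. Consequently,
$$\|w\|^2\le\mu^2\Big(\sum_i\delta_i^2+Cd\bar\delta^2\Big),\qquad \mu(u+w)\ge(1-\bar\delta)\mu,\qquad \mu(u-\lambda'w)\le(1+\lambda'\bar\delta)\mu.\tag{6}$$
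Magnitudes and thresholds below are in units of $\mu$.

**Part (a).** Let $\eta=Mh$ for a large absolute constant $M$. Put $I=\{i:\operatorname{dist}(\hat u_i,T)\le\eta\}$, and take $\delta_i=\min(\hat u_i,\eta)$ on $I$ and zero elsewhere.

The set $T$ is covered by $N(T)$ intervals of length $2h$, so $|I|\le CN(T)\eta d$. This and (6) give the bound on $\|w\|^2$. Also $|I|/d\le1-s(1)+o(1)<0.6$, so $\bar\delta\le0.6\eta$. Fix $\tau\in T$.

*The target.* Its new threshold is at least $(\tau-0.6\eta)_+$. Consider an index with $\hat u_i\le\tau+0.4\eta$. Either $\hat u_i<\tau-\eta$ already, or $i\in I$ and its magnitude shrinks to $(\hat u_i-\eta)_+$. In neither case is it counted. Therefore
$$S_\tau(x-g_b)\le S_{\tau+0.4\eta}(u)\le s(\tau)-cMh.$$

*Class 1.* Its new threshold is at most $\tau(1+0.6\lambda'\eta)$. Consider an index with $\hat u_i>\tau$. If $\hat u_i>2$, its new magnitude is at least $2-o(1)$. If $\hat u_i\le2$ and $i\notin I$, its magnitude is unchanged and exceeds $\tau+\eta$. If $i\in I$, its magnitude grows by $\lambda'\min(\hat u_i,\eta)\ge\lambda'\tau\eta$. In every case it is still counted, so $S_\tau(x-g_1)\ge s(\tau)-o(h)$.

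*The bystanders.* The displacement $v_b=x-q_b$ is a function of $u_b$ alone, and $\|v_b\|^2\le CM^2dh^2$. For every index $j\ne1$, define $v_j$ from $u_j$ by the same rule. Set $v_j=0$ if the construction is undefined or violates this norm bound.

For fixed $j$ and $k$, the vector $y^{jk}$ is $\sqrt{3/2}$ times a standard Gaussian vector in $H$, and it is independent of $u_j$. Apply Proposition B.1 conditionally on $u_j$, and take a union bound over $(j,k)$. W.h.p.,
$$S_\tau(y^{jk}+v_j)\ge s(\tau)-C_0h-O(M^2h^2)\quad\text{for all } j,k\text{ and }\tau\in[0,1],$$
where $C_0$ does not depend on $M$. Choosing $M$ with $cM>C_0+1$ proves (a).

**Part (b).** Fix $z>\sqrt2\sigma_\tau$ and $\varepsilon>0$, and put $\ell=(z+\varepsilon)h/f(\tau)$. Take $\delta_i=\hat u_i-\tau+\varepsilon h$ when $\tau-\varepsilon h<\hat u_i\le\tau+\ell$, and zero otherwise. Then
$$\bar\delta=O(h^2),\qquad \sum_i\delta_i^2=(1+o(1))\,df(\tau)\,\frac{(\ell+\varepsilon h)^3}{3}.$$
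By (6), the target's threshold falls by at most $O(h^2)$, and that of class 1 rises by at most $O(h^2)$. Hence
$$S_\tau(x-g_b)\le S_{\tau+\ell}(u)<s(\tau)-zh,\qquad S_\tau(x-g_1)\ge s(\tau)-o(h).$$

For the bystanders, condition on $g_1$, $b$ and $g_b$, which determine $x$. The other prototypes are then independent Gaussian vectors conditioned to lie outside the ball of radius $D$ about $g_1$. The Gaussian measure of that ball is distributed as the minimum of $m-1$ independent uniform variables, so w.h.p. it is at most $\frac12$. The conditioning therefore at most doubles the probability of an event concerning one bystander.

We have $\mu(x-q_b)\le\|x-q_b\|/\sqrt d=O(h^{3/2})$, so Proposition B.3 applies. The probability that some bystander scores at most $s(\tau)-zh$ is at most
$$2m^{1-z^2/(2\sigma_\tau^2)+o(1)}\to0.$$
Finally let $\varepsilon\to0$ and $z\to\sqrt2\sigma_\tau$ in (6), and use (5). ∎

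### C.3 Proof of Theorems 2 and 3

The upper bounds follow from Propositions C.2 and A.2, since $\zeta=o(h^3)$.

For the lower bounds, it suffices to consider a wrongly accepted $x$ with $\|x-g_1\|\le(1+h^2)D/2$, because $N(T)h^3\le2h^2$. By Proposition A.1, its label $b$ is a candidate and
$$\frac{2\|x-g_1\|}{D}\ge\sqrt{1+\frac{\|x-q_b\|^2}{\|u_b\|^2}}-O(d^{-2}).$$
Proposition C.1 now gives both lower bounds. The gain is monotone in $T$, so the lower bound for $[0,1]$ follows from that for $[\frac12,1]$.

It remains to treat $x_t=(1-t)g_1+tg_b$, with $g_b$ the nearest prototype. By (1) and Proposition B.2(a), its KL label is $b$. Its residual to $g_b$ is parallel to $u_b$, and so has score $s(\tau)+o(h)$.

The direction of $x_t$ is uniform, so w.h.p. $\operatorname{disc}(x_t)=o(h)$. Proposition B.1 and a union bound over $b$ give $\mu(x_t)/\kappa=\sqrt{t^2+(1-t)^2}+o(1)$. The proof of Proposition B.4 thus applies with $x_t$ in place of $q_b$ and a small $z>0$. It yields a bystander with score at most $s(\tau)-zh$, so $x_t$ is flagged. ∎

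## D Proof of Theorem 5

Fix $\varepsilon\in(0,\frac12)$. We prove $G\ge2-4\varepsilon$ by a volume argument of the kind used in random coding.

### D.1 Residuals with a low score have a small cover

Suppose $S_\tau(y)\le\eta$, and let $I$ be the set of counted indices. Then
$$(1-\tau)d\mu(y)\le\|y_I\|_1\le\sqrt{\eta d}\,\|y\|,$$
and so
$$\|y_{I^c}\|\le\mu(y)\sqrt d\le\frac{\sqrt\eta}{1-\tau}\|y\|.$$

Let $\mathcal K=\{y\in H:\|y\|\le1,\ S_\tau(y)\le\eta\}$. The vectors in the unit ball with at most $\eta d$ nonzero entries have an $\varepsilon/2$-net of size at most $\binom{d}{\lfloor\eta d\rfloor}(6/\varepsilon)^{\eta d}$. Fix $\eta=\eta(\varepsilon,\tau)$ so small that this size is at most $e^{\varepsilon d/4}$ and $\sqrt\eta/(1-\tau)\le\varepsilon/2$. Projecting the net onto $H$, we cover $\mathcal K$ by at most $e^{\varepsilon d/4}$ balls of radius $\varepsilon$, centered in the unit ball of $H$.

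### D.2 One bystander forces a low score

Condition on $g_1$ with $\|g_1\|\le2\sqrt d$. For $\theta\le1$, a ball in $H$ of radius $\theta\sqrt d$ whose center has norm at most $3\sqrt d$ has Gaussian measure at least $(c\theta)^d$. Take $\theta=C_1e^{-R}$, with $C_1$ so large that this measure is at least $d/m$. Any fixed ball of measure at least $d/m$ contains one of $g_2,\dots,g_m$ w.h.p.

Let $D_*\le\theta\sqrt d$ be the radius of the ball about $g_1$ with measure exactly $d/m$. Then $D\le D_*$ w.h.p.

Fix $v\in H$ with $2\lfloor\eta d/4\rfloor$ entries equal to $\pm1$ and the rest zero. W.h.p. some $g_k$ lies within $\theta\sqrt d$ of $g_1+v$. For every $x$ with $\|x-g_1\|\le D_*$, the residual $x-g_k$ is then within $2\theta\sqrt d$ of $-v$. For large $R$ this gives $\mu(x-g_k)\ge\eta/4$, and
$$S_\tau(x-g_k)\le\frac\eta2+\frac{64\theta^2}{\tau^2\eta^2}\le\eta.\tag{7}$$

### D.3 Proof of Theorem 5

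Suppose $x$ is accepted with label $b\ne1$ and $\|x-g_1\|\le(1-2\varepsilon)D$. By (1), $\|x-g_b\|\le D_*$. By (7), $S_\tau(x-g_b)\le\eta$. Thus $x-g_b\in D_*\mathcal K$.

It follows that $g_b$ lies in a set determined by $g_1$, namely a union of at most $e^{\varepsilon d/4}$ balls of radius $(1-\varepsilon)D_*$. These balls lie within distance $2D_*$ of $g_1$, where the Gaussian density varies by a factor of at most $e^{C\theta d}$.

Compare each ball with the ball of radius $D_*$ about $g_1$. The expected number of $g_2,\dots,g_m$ in the union is at most
$$d\,e^{\varepsilon d/4+C\theta d}(1-\varepsilon)^{d-1}.$$
This tends to zero once $R$ is large enough that $C\theta<\varepsilon/2$. Hence w.h.p. no such $x$ exists, and $G\ge2-4\varepsilon$. ∎
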